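\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ffail}{f_{\mathrm{fail}}}
\newcommand{\fshort}{f_{\mathrm{short}}}
\newcommand{\ftail}{f_{\mathrm{tail}}}

\title{The Curse of Horizon Beyond Expected Return:\\ Conditional Importance Sampling and Approximate Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary importance sampling can remove the exponential dependence on the horizon $T$ from off-policy estimates of the expected return. We ask what conditioning can achieve for an arbitrary objective $f(r_1,\dots,r_T)$, such as a risk criterion or the event of a failure, and which statistics one should condition on. We characterize the minimax sample complexity by how well $f$ can be approximated by sums of functions of few time steps. A conditional importance sampling estimator attains it up to a polynomial, and the lower bounds hold for all estimators, even those that know the transition kernel. If only the action ratios and stationary ratios are bounded, no continuous nonlinear utility of the return escapes the curse of horizon. If the $j$-step ratios may grow like $j^a$ with $a>1$, the logarithm of the sample complexity of every event equals its approximate degree, up to a factor $\log T$. The probability of ever failing then costs $\exp(\Theta(\sqrt T))$ trajectories, and every event recognized by a finite automaton costs $\mathrm{poly}(T)$, $\exp(\tilde\Theta(\sqrt T))$ or $\exp(\Theta(T))$. If the $j$-step ratios are bounded, the law of the normalized return can be estimated at the optimal Wasserstein rate $1/\log n$, whatever the horizon.
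\end{abstract}

\section{Introduction}

Off-policy evaluation predicts how a target policy $\pi$ will perform from trajectories logged under a behavior policy $\mu$. Importance sampling (IS) needs no model for this \citep{precup}, but its weights multiply along the trajectory, and its variance is typically exponential in the horizon $T$. Stationary importance sampling (SIS) replaces the product by a ratio of state distributions \citep{hallak,liu18,xie19}. \citet{liu20} explained SIS as extended conditional Monte Carlo: each reward is weighted by the conditional expectation of the likelihood ratio given a statistic of its own. They proved that the variance is $O(T^2)$ when an oracle supplies these weights and they are bounded. They left open which other statistics are worth conditioning on, and what lower bounds the resulting estimators obey.

SIS works because the return is a sum of one-step terms. Many quantities that decide whether a policy is deployed have no such form. Examples are the variance of the return, its lower tail, and the probability that a safety constraint is ever violated. Importance sampling methods for these quantities go back to products of action ratios \citep{chandak,huang}. This raises the question of which objectives can be freed from the curse of horizon, by conditioning or by any other means.

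We answer these questions together. Our estimator approximates the objective $f$ by a sum of terms, each depending on the rewards at a set $S$ of times, and conditions the likelihood ratio of that term on the states at those times. Every set has a cost, which bounds its conditional weight. Let $\Lambda$ be the least cost that must be allowed if the sum is to approximate $f$ uniformly. Under a summability condition on the ratio bounds, our main result (Theorem~\ref{thm:main}) places the minimax sample complexity between two fixed powers of $\Lambda$, for every $f$ and $T$. The best choice of statistics is thus the solution of an approximation problem, and the dual of that problem yields MDPs on which no estimator does much better. Theorem~\ref{thm:window} gives a similar characterization when only the ratios used by SIS are bounded.

The quantity $\log\Lambda$ is a weighted form of \emph{approximate degree}, a well studied measure in Boolean and quantum complexity. This lets us compute the sample complexity of many objectives; see Table~\ref{tab}. One entry of the table is not determined: for the failure probability under uniformly bounded ratios, we rule out any bound polynomial in $T$ and $1/\eps$, but our upper and lower bounds do not meet.

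\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Objective & Stationary coverage only & Polynomial profile & Bounded profile\\
\midrule
Mean $\bar G$ & $O(1)$ & $T^{O(1)}$ & $O(1)$\\
Second moment $\bar G^2$ & $e^{\Theta(T)}$ & $T^{O(1)}$ & $O(1)$\\
Shortfall $(\frac12-\bar G)_+$ & $e^{\Theta(T)}$ & $T^{\Theta(1/\eps)}$ & $C^{\Theta(1/\eps)}$\\
Failure $\one\{\bar G>0\}$ & $e^{\Theta(T)}$ & $e^{\Theta(\sqrt T)}$ & $T^{\Omega(\log(1/\eps))}$ to $e^{O(\sqrt T)}$\\
Tail $\one\{\bar G\ge\frac12\}$ & $e^{\Theta(T)}$ & $e^{\Theta(T)}$ & $e^{\Theta(T)}$\\
\bottomrule
\end{tabular}
\caption{Minimax number of trajectories for a small fixed error $\eps$ and large $T$. Here $\bar G$ is the normalized return. The columns are defined in Section~\ref{sec:setting}; in the last one, the ratio bound $C$ is a large enough constant.}
\label{tab}
\end{table}

\section{Notation and Problem Setting}
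\label{sec:setting}

An \emph{environment} consists of standard Borel state and action spaces, an initial law, transition kernels, and Markov policies $\pi\ll\mu$. Kernels and policies may depend on time. A trajectory is $s_0,a_0,s_1,\dots,s_T$. Its action ratios are $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$, and $\rho=\prod_{t<T}\rho_t$. Expectations without a subscript are under $\mu$.

The reward $r_t=r_t(s_t)$ is observed at each $t\in[T]=\{1,\dots,T\}$. Rewards that depend on actions are covered by storing the previous state and action in the state. Rewards lie in a finite set $X$ with $\{0,1\}\subset X\subset[0,1]$; the bounds in our theorems do not depend on $|X|$. An \emph{objective} is a function $f:X^T\to[0,1]$, and we want to estimate
\[
J(f)=\E_\pi[f(r_1,\dots,r_T)].
\]
With $\bar G=T^{-1}\sum_t r_t$, our running examples are $\fshort=(\frac12-\bar G)_+$, $\ftail=\one\{\bar G\ge\frac12\}$ and $\ffail=\one\{\bar G>0\}$. In the last, a nonzero $r_t$ is read as a failure signal.

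Let $d^\pi_u$ be the law of $s_u$ under $\pi$, and let $P^\pi_{t,u}(s,\cdot)$ be its law given $s_t=s$. Define
\[
\kappa_{0,u}(s')=\frac{\mathrm d d^\pi_u}{\mathrm d d^\mu_u}(s'),\qquad
\kappa_{t,u}(s,s')=\frac{\mathrm dP^\pi_{t,u}(s,\cdot)}{\mathrm dP^\mu_{t,u}(s,\cdot)}(s')\quad(1\le t<u\le T).
\]
We omit the arguments when they are the observed states. The ratio $\kappa_{0,u}$ is the SIS weight, and $\kappa_{t,u}$ is the SIS weight of the process restarted at $s_t$. Like \citet{liu20}, we take these ratios as given by an oracle, in order to isolate the effect of conditioning. We consider two alternative assumptions.

\begin{assumption}[Stationary coverage]\label{as:sis}
For constants $U>1$ and $W\ge1$, we have $\rho_t\le U$ and $\kappa_{0,u}\le W$ for all $t,u$.
\end{assumption}

\begin{assumption}[Coverage profile]\label{as:profile}
We have $\kappa_{t,u}\le C_{u-t}$ for all $0\le t<u\le T$, where $1<C_1\le C_2\le\cdots$ and $C_{i+j}\le C_iC_j$.
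\end{assumption}

Assumption~\ref{as:sis} gives SIS its $O(T^2)$ variance. Assumption~\ref{as:profile} controls SIS from every starting state. A \emph{bounded profile} is $C_j=C\ge2$. A \emph{polynomial profile} is $C_j=Kj^a$, with $a>1$ and $K>\max\{2^a,4\sum_jj^{-a}\}$. Polynomial growth occurs, for instance, when $\pi$ holds its position and $\mu$ performs a lazy random walk on $\mathbb Z^3$.

\begin{definition}[Sample complexity]
Under either assumption, $n_\eps(f)$ is the least $n\ge1$ with the following property. For every environment satisfying the assumption, some estimator $\hat J$ based on $n$ independent behavior trajectories has $\Pr(|\hat J-J(f)|>\eps)\le\frac14$ for all reward functions.
\end{definition}

The estimator may depend on the whole environment, so our lower bounds allow any oracle for the dynamics. Our upper bounds use only rewards and ratios along the logged trajectories. Throughout, $0<\eps\le\frac12$.

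For a family $\F$ of subsets of $[T]$, let $L(\F)$ be the span of the constants and of all functions of $x_S=(x_t)_{t\in S}$ with $S\in\F$. Put $\err(f,\F)=\min_{g\in L(\F)}\|f-g\|_\infty$. The \emph{cost} of $S=\{t_1<\dots<t_k\}$ is
\[
C(S)=\prod_{i=1}^kC_{t_i-t_{i-1}},\qquad t_0=0,\quad C(\emptyset)=1.
\]
Since $C_{i+j}\le C_iC_j$ and $C_j\ge 1$, a subset costs no more than the set containing it.

\begin{definition}[Three measures of an objective]
The \emph{range} $\ell_\eps(f)$ is the least $\ell\ge1$ for which $\err(f,\F)\le\eps$ when $\F$ consists of the intervals of at most $\ell$ times. The \emph{approximate degree} $\deg_\eps(f)$ is the least $d$ for which this holds with $\F=\{S:|S|\le d\}$. The \emph{approximation cost} $\Lambda_\eps(f)$ is the least $\Lambda\ge1$ for which it holds with $\F=\{S:C(S)\le\Lambda\}$.
\end{definition}

\section{Counterexamples}
\label{sec:counter}

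Two natural approaches to a general objective fail on simple MDPs.

The first conditions on a single statistic $\phi$ that determines $f$, such as the return. Let $s_t=a_{t-1}\in\{0,1\}$ and $r_t=s_t$. Let $\mu$ be uniform, let $\pi$ always choose $1$, and take $f=\bar G^2$. The ratio $\rho$ equals $2^T$ if $f=1$ and vanishes otherwise. Hence $\E[\rho|\phi]=\rho$ for every such $\phi$, and the estimator $f\,\E[\rho|\phi]$ has variance $2^T-1$. If we instead expand the square and condition each term separately, we get the unbiased estimator $T^{-2}\sum_{t,u}r_tr_u\E[\rho|s_t,s_u]$, which is bounded by $4$.

The second relies on the stationary weights being small. Let the state be an index $\omega\in[N]$, initially uniform, with $N$ very large. Action $1$ keeps $\omega$ and action $0$ redraws it. The target always chooses $1$, and the behavior policy chooses it with probability $1/U$. Then $d_t^\pi=d^\mu_t$ for all $t$, and the behavior chain is uniformly ergodic. Attach to each $\omega$ two fair bits $r_1(\omega)$ and $r_T(\omega)$, equal in one model and opposite in the other. The value of $\E_\pi[r_1r_T]$ is about $\frac12$ in the first model and is $0$ in the second. Yet a logged trajectory shows both bits of the same $\omega$ only with probability about $U^{-(T-1)}$.

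\section{Conditional Importance Sampling on Sets of Times}
\label{sec:cis}

The first example suggests using one statistic for each set of times. The resulting weights factor into the ratios defined above.

\begin{lemma}\label{lem:weights}
For $S=\{t_1<\dots<t_k\}$,
\[
w_S:=\E[\rho\,|\,s_{t_1},\dots,s_{t_k}]=\prod_{i=1}^k\kappa_{t_{i-1},t_i},
\]
and $\E[w_S\,g(r_S)]=\E_\pi[g(r_S)]$ for every $g$. Under Assumption~\ref{as:profile}, $\E[w_S^2]\le C(S)$.
\end{lemma}

Let $x^A$ denote $x$ with the coordinates outside $A$ set to zero. Given $g\in L(\F)$, define the one-trajectory estimator
\begin{equation}\label{eq:cis}
\hat J_g=\sum_{S\in\F}g_S(r_S)\,w_S,\qquad g_S(x_S)=\sum_{A\subset S}(-1)^{|S\setminus A|}g(x^A).
\end{equation}
With $n$ trajectories we take the average. For $g=\bar G$ this is SIS.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{as:profile} hold, let $\F$ be closed under taking subsets, and let $g\in L(\F)$ satisfy $\|f-g\|_\infty\le\eps$. Then $\hat J_g$ has bias at most $\eps$ and standard deviation at most $\sum_{\emptyset\ne S\in\F}2^{|S|}C(S)^{1/2}$.
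\end{lemma}

The second example suggests how to prove a converse. The rewards are stored in a large table. A target trajectory reads an entire row, and a behavior trajectory reads only parts of rows.

\begin{definition}[Lookup construction]\label{def:lookup}
Let $f_0:Y^m\to[0,1]$ with $Y$ finite. A lookup construction for $(f,f_0)$ provides, for each $N$, an environment satisfying the assumption in force and, for each table $x:[N]\to Y^m$, a reward function such that:
\begin{enumerate}
\item $J(f)=N^{-1}\sum_\omega f_0(x(\omega))$.
\item The states and actions of a behavior trajectory determine at most $T$ pairs $(\omega,V)$, with \emph{visible sets} $V\subset[m]$. Its rewards depend on the table only through the entries $x_V(\omega)$. The law of the visible sets does not depend on $N$, and given them the indices $\omega$ are independent and uniform.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:lower}
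In a lookup construction, let $\F$ be a family of subsets of $[m]$ with $\err(f_0,\F)>\eps$. If a behavior trajectory has a visible set outside $\F$ with probability at most $p$, then $n_\eps(f)\ge1/(2p)$.
\end{lemma}

These two lemmas involve the same approximation error. They give matching bounds when, in some environment, a set of large cost is correspondingly unlikely to be visible.

\section{Finite-Horizon Analysis}
\label{sec:finite}

The results of this section hold for every horizon, every objective and every $\delta>0$. We begin with the assumption that suffices for SIS.

\begin{theorem}[Stationary coverage]\label{thm:window}
Under Assumption~\ref{as:sis}, with $\ell=\ell_\eps(f)$,
\[
n_\eps(f)\ge\frac{U^{\ell-1}}{2T},\qquad n_{\eps+\delta}(f)\le\Big\lceil\frac{16\,WT^2\,U^{\ell-1}}{\delta^2}\Big\rceil .
\]
The upper bound uses only the ratios $\rho_t$ and $\kappa_{0,t}$.
\end{theorem}

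The exponential factor is the same in both bounds. It is attained by using SIS at the start of each window and action ratios inside it. Objectives that couple distant times therefore need a stronger assumption, and our main theorem says what such an assumption provides.

\begin{theorem}[General coverage]\label{thm:main}
Let Assumption~\ref{as:profile} hold with
\begin{equation}\label{eq:sum}
\sum_{j=1}^TC_j^{-\beta}\le\tfrac14\quad\text{for some }\beta\in(0,1).
\end{equation}
Then, with $\Lambda=\Lambda_\eps(f)$,
\[
n_\eps(f)\ge\Lambda^{1-\beta},\qquad n_{\eps+\delta}(f)\le\Big\lceil\frac{4\,\Lambda^{1+2\beta}}{\delta^2}\Big\rceil .
\]
The upper bound is attained by the estimator \eqref{eq:cis}.
\end{theorem}

The horizon appears only through $\Lambda$. If any estimator reaches error $\eps$ over the class with $n$ trajectories, then conditional importance sampling reaches error $\eps+\delta$ with $\lceil4n^{(1+2\beta)/(1-\beta)}/\delta^2\rceil$ trajectories. Every polynomial profile satisfies \eqref{eq:sum} with a $\beta$ independent of $T$.

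\smallskip\noindent\textit{Proof Sketch.} A set is determined by its gaps, so \eqref{eq:sum} bounds $\sum_S2^{|S|}C(S)^{-\beta}$. This controls the sum in Lemma~\ref{lem:upper}. For the lower bound, the behavior policy skips ahead by $j$ steps with probability $1/C_j$, and the skipped rewards stay hidden. A given set $S$ is then the visible set with probability at most $1/C(S)$, and the same sum controls $p$ in Lemma~\ref{lem:lower}.\hfill$\square$

\smallskip
A bounded profile satisfies \eqref{eq:sum} only when $C$ is large compared with $T$. The next bounds hold for every $C$, and identify the approximate degree as the exponent of the coverage constant.

\begin{theorem}[Bounded coverage]\label{thm:bounded}
For the bounded profile, if $d=\deg_\eps(f)\ge1$, then
\[
n_\eps(f)\ge\frac{C^d}{2}\Big(\frac d{eT}\Big)^{d},\qquad
n_{\eps+\delta}(f)\le\Big\lceil\frac{4C^d}{\delta^2}\Big(\frac{2eT}{d}\Big)^{2d}\Big\rceil .
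\]
\end{theorem}

\section{Asymptotic Analysis}
\label{sec:asymp}

We now fix the coverage constants and let $T$ grow. Under stationary coverage alone, the success of SIS is specific to the mean.

\begin{corollary}\label{cor:utility}
Let Assumption~\ref{as:sis} hold, and let $f=u(\bar G)$ with $u:[0,1]\to[0,1]$ continuous. If $u$ is affine, then $n_\eps(f)\le\lceil4W/\eps^2\rceil$. Otherwise, for every $\eta>0$ there is an $\eps>0$ such that $n_\eps(f)\ge U^{(1-\eta)T}$ for all large $T$.
\end{corollary}

Crude IS needs at most $\lceil4U^T/\eps^2\rceil$ trajectories. So for any nonlinear utility, its exponential rate cannot be improved as $\eps\to0$. A polynomial profile allows many more objectives.

\begin{corollary}\label{cor:events}
Fix a polynomial profile and $\eps\le\frac13$. There are $c,c'>0$ such that for all $T$ and all nonconstant $f:X^T\to\{0,1\}$, with $d=\deg_{1/3}(f)$,
\[
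c\,d\le\log n_\eps(f)\le c'\,d\log(2T/d).
\]
In particular:
\begin{enumerate}
\item For binary rewards, a sequence of events has $n_\eps\le\exp((\log T)^{O(1)})$ if and only if it can be decided by adaptively reading $(\log T)^{O(1)}$ rewards.
\item If $f$ is the event that a fixed finite automaton accepts $r_1\cdots r_T$, then $n_\eps(f)$ is $T^{O(1)}$, $\exp(\tilde\Theta(\sqrt T))$ or $\exp(\Theta(T))$, with the lower bounds holding for infinitely many $T$. The last case does not occur for formulas of linear temporal logic.
\end{enumerate}
\end{corollary}

Here $\tilde\Theta$ hides powers of $\log T$. For the basic safety objective there is no logarithmic gap.

\begin{theorem}[Probability of failure]\label{thm:fail}
For a fixed polynomial profile and fixed $\eps\le\frac13$, we have $n_\eps(\ffail)=\exp(\Theta(\sqrt T))$.
\end{theorem}

\noindent\textit{Proof Sketch.} The lower bound comes from the approximate degree of OR. The usual Chebyshev approximation uses widely scattered sets of $\sqrt T$ times, whose cost is $\exp(\Theta(\sqrt T\log T))$. We build the approximation recursively over nested blocks, so that most gaps in each set are short.\hfill$\square$

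\smallskip
With a bounded profile, the horizon drops out for the whole law $\nu^\pi$ of $\bar G$ under $\pi$. We use the moment estimators
\begin{equation}\label{eq:moments}
\hat M_k=T^{-k}\sum_{t_1,\dots,t_k\in[T]}r_{t_1}\cdots r_{t_k}\,w_{\{t_1,\dots,t_k\}} .
\end{equation}
They satisfy $\sum_k\hat M_kz^k/k!=1+\sum_uB_u$, where $B_u=(e^{zr_u/T}-1)(\kappa_{0,u}+\sum_{t<u}B_t\kappa_{t,u})$. The first $d$ of them therefore take $O(dT^2+d^2T)$ operations per trajectory.

\begin{theorem}[Return distribution]\label{thm:law}
There are absolute constants $A,c,C_0,\eps_0>0$ such that the following holds for the bounded profile. For all $T$ and $n\ge2$, an estimator $\hat\nu$ computed from \eqref{eq:moments} has Wasserstein error
\[
\E[W_1(\hat\nu,\nu^\pi)]\le A\,\frac{\log C}{\log n}.
\]
Conversely, if $C\ge C_0$, $\eps\le\eps_0$ and $T\ge1/\eps$, then $n_\eps(\fshort)\ge C^{c/\eps}$.
\end{theorem}

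The shortfall is a $1$-Lipschitz function of $\bar G$, so no better rate holds uniformly in $T$. The upper bound also covers conditional value-at-risk at level $\alpha$, which is $(1/\alpha)$-Lipschitz in $W_1$. The failure probability, by contrast, remains hard even when every ratio is at most $2$.

\begin{theorem}[Failure under bounded coverage]\label{thm:tree}
For the bounded profile with fixed $C$ and $\eps$, we have $n_\eps(\ffail)\le\exp(O(\sqrt T))$. There are absolute constants $c,T_0>0$ such that, already for $C=2$,
\[
n_\eps(\ffail)\ge T^{\,c\log(1/\eps)}\qquad\text{for }T\ge T_0\text{ and }e^{-\sqrt T}\le\eps\le\tfrac13 .
\]
The lower bound holds on environments with $\rho_t\le2$ and $d^\pi_t=d^\mu_t$ for all $t$.
\end{theorem}

\noindent\textit{Proof Sketch.} We arrange the times as leaves of a binary tree and mask each action with a random bit. Any two states then reveal only one action, so all ratios are at most $2$. A failure that $\pi$ meets with certainty is met by $\mu$ only if a critical branching process survives for order $\log T$ generations. Lemma~\ref{lem:lower}, applied to many such trees, gives the bound.\hfill$\square$

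\section{Related Work}

The closest works are \citet{liu20} and \citet{rowland}, which formulated conditional importance sampling for off-policy evaluation. The latter shows that the best single statistic for a functional is the functional itself. Section~\ref{sec:counter} shows that this choice can be exponentially worse than splitting the functional first. The window weights in Theorem~\ref{thm:window} are those of \citet{yuan}, who use them for the mean. \citet{xie19} and \citet{vdl} estimate the stationary ratio in tabular MDPs and under realizability, respectively.

\citet{chandak} and \citet{huang} estimate return distributions with cumulative importance weights. \citet{wu} avoid such weights by assuming a Bellman-complete class of distributions. Under state--action coverage, \citet{jia25} compare second moments of additive functionals across policies up to a polynomial factor; Corollary~\ref{cor:utility} shows that estimating them accurately is nonetheless exponentially hard. \citet{ren} prove an exponential lower bound for policy learning from all-success labels under bounded concentrability. Exponential lower bounds for the mean appear in \citet{jiang} and \citet{jia24}. We know of no earlier characterization that covers all objectives.

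Several of our tools are borrowed. Approximate degree was developed by \citet{nisan} and \citet{paturi}, and the use of Chebyshev polynomials to shorten inclusion--exclusion is due to \citet{linial}. The duality in Lemma~\ref{lem:lower} is the one that \citet{bogdanov} use to relate approximate degree to bounded indistinguishability. Hiding outcomes in a large random table follows \citet{robins}. The recursion in Theorem~\ref{thm:fail} adapts the spatial search idea of \citet{aa}, and the passage from moments to Wasserstein distance follows \citet{kong}. The hard instance in Theorem~\ref{thm:bounded} is the erasure model of population recovery \citep{dvir,moitra}.

\section{Discussion}

Whether the curse of horizon can be broken depends jointly on the objective and on the coverage. Under the conditions of Theorems~\ref{thm:window} and~\ref{thm:main}, one approximation problem decides it, and conditioning on sets of states is optimal up to a polynomial. This holds even against estimators that know the dynamics.

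Our bounds are worst-case over state spaces. A small state space or a correct function class can make the problem easier. We have also assumed an oracle for the ratios, and for a general $f$ the best approximation solves a linear program of exponential size, although the estimators for Table~\ref{tab} are explicit.

The main question left open is a full characterization without \eqref{eq:sum}, in particular the gap in Theorem~\ref{thm:tree}. Independent erasures at a constant rate cannot close it, since population recovery then estimates the probability of the zero string from polynomially many samples \citep{moitra}.

\appendix

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:weights}}
The variable $\rho$ is the likelihood ratio of the trajectory. Its conditional expectation given a statistic is therefore the likelihood ratio of that statistic. Under each policy, the Markov property factors the law of $(s_{t_1},\dots,s_{t_k})$ into $d_{t_1}$ and the kernels $P_{t_{i-1},t_i}$. This gives the product formula. The change of measure follows because $r_S$ is a function of these states. Finally, $0\le w_S\le C(S)$ and $\E[w_S]=1$ give $\E[w_S^2]\le C(S)$.\qed

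\subsection{Proof of Lemma~\ref{lem:upper}}
M\"obius inversion gives $g=\sum_{S\subset[T]}g_S$. A set $S\notin\F$ is contained in no member of $\F$. Each function spanning $L(\F)$ then ignores some coordinate of $S$, so its alternating sum over $A\subset S$ vanishes. Hence $g_S=0$ for $S\notin\F$. By Lemma~\ref{lem:weights}, $\E[\hat J_g]=\E_\pi[g]$, which is within $\eps$ of $J(f)$.

For $S\neq\emptyset$, subtracting $\frac12$ from $g$ leaves $g_S$ unchanged. Since $\|g-\frac12\|_\infty\le1$, we get $|g_S|\le2^{|S|}$. The term $S=\emptyset$ is constant, and Minkowski's inequality bounds the standard deviation of the rest.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}
By the duality of $\ell^\infty$ and $\ell^1$, there is a signed measure $\sigma$ on $Y^m$ with $\|\sigma\|_1=1$ that annihilates $L(\F)$ and satisfies $\int f_0\,\mathrm d\sigma=\err(f_0,\F)$. It annihilates constants, so $D_1=2\sigma_+$ and $D_0=2\sigma_-$ are probability laws. They have the same marginal on every $S\in\F$, and the means of $f_0$ under them differ by $2\err(f_0,\F)>2\eps$.

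Under hypothesis $b\in\{0,1\}$, draw the rows of the table independently from $D_b$. Set $n=n_\eps(f)$, assumed finite, and let $N\to\infty$. The states and actions of $n$ trajectories have the same law under both hypotheses and are independent of the table. Condition on them. If all drawn indices are distinct and all visible sets belong to $\F$, the rewards also have the same law under both hypotheses. The two data laws are thus within $np+(nT)^2/N$ in total variation.

By the law of large numbers, $J(f)\to\int f_0\,\mathrm dD_b$ in probability. Take the estimator in the definition of $n_\eps(f)$, and threshold it halfway between the two means. The two error probabilities of this test sum to at most $\frac12+o(1)$. The total variation distance is therefore at least $\frac12-o(1)$, and $np\ge\frac12$.\qed

\section{Proofs for the Finite-Horizon Analysis}

By Chebyshev's inequality, a one-trajectory estimator with bias at most $\eps$ and variance at most $v$ gives $n_{\eps+\delta}\le\lceil4v/\delta^2\rceil$.

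\subsection{Proof of Theorem~\ref{thm:window}}
\emph{Upper bound.} Let $g$ be a sum of functions of intervals of at most $\ell$ times, with $\|f-g\|_\infty\le\eps$. Put $h_t(x)=g(x^{[t]})-g(x^{[t-1]})$. Then $g=g(0)+\sum_th_t$ and $|h_t|\le2$. Only intervals containing $t$ contribute to $h_t$, so it depends only on $x_{t'},\dots,x_t$, where $t'=\max\{1,t-\ell+1\}$. Consider
\[
g(0)+\sum_{t=1}^Th_t(r)\,\kappa_{0,t'}\,\rho_{t'}\cdots\rho_{t-1}.
\]
The $t$th weight is the likelihood ratio of $(s_{t'},a_{t'},\dots,s_t)$. It has mean one and is at most $WU^{\ell-1}$. So the estimator has mean $\E_\pi[g]$ and variance at most $4T^2WU^{\ell-1}$.

\emph{Lower bound.} The case $\ell=1$ is trivial. Otherwise use the second environment of Section~\ref{sec:counter}, with rewards $r_t(\omega)=x_t(\omega)$ for a table $x:[N]\to X^T$. This is a lookup construction with $f_0=f$. Its visible sets are the intervals between redraws. An interval of at least $\ell$ times requires $\ell-1$ consecutive choices of action $1$, which has probability at most $TU^{-(\ell-1)}$. Apply Lemma~\ref{lem:lower} to the intervals of fewer than $\ell$ times.\qed

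\subsection{Proof of Theorem~\ref{thm:main}}
A set of size $k$ is determined by its $k$ gaps, so \eqref{eq:sum} gives $\sum_{|S|=k}C(S)^{-\beta}\le4^{-k}$. Hence
\begin{equation}\label{eq:kraft}
\sum_{S\ne\emptyset}C(S)^{-\beta}\le\tfrac13,\qquad\sum_{S\ne\emptyset}2^{|S|}C(S)^{-\beta}\le1 .
\end{equation}

\emph{Upper bound.} The family $\F=\{S:C(S)\le\Lambda\}$ is closed under subsets. On it, $C(S)^{1/2}\le\Lambda^{1/2+\beta}C(S)^{-\beta}$. Lemma~\ref{lem:upper} and \eqref{eq:kraft} bound the variance by $\Lambda^{1+2\beta}$.

\emph{Lower bound.} We may assume $\Lambda>1$. A state is a pair $(\omega,i)$, with $\omega\in[N]$ and a counter $i\in\{0,\dots,T-1,\infty\}$. Initially $\omega$ is uniform and $i=0$, and $\omega$ never changes. When $i=0$, action $j\in[T]\cup\{\infty\}$ sets the counter to $j-1$. When $i>0$, there is a single action, which lowers the counter by one; here $\infty-1=\infty$.

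At $i=0$ the target policy chooses $j=1$. The behavior policy chooses each $j\in[T]$ with probability $1/C_j$, and $\infty$ with the remaining probability. This is possible by \eqref{eq:sum}. For a table $x:[N]\to X^T$, the reward at time $t$ is $x_t(\omega)\one\{i=0\}$.

To check Assumption~\ref{as:profile}, start at $(\omega,i)$ and run for $j$ steps. If $j\le i$, the two policies reach the same state. If $j>i$, the target is at $(\omega,0)$. The behavior policy is also there if its first choice is $j-i$, which has probability $1/C_{j-i}\ge1/C_j$. So every $j$-step ratio is at most $C_j$. The case $i=0$ also gives $\kappa_{0,j}\le C_j$.

This is a lookup construction with $f_0=f$ and one visible set $V$, the times in $[T]$ at which the counter is zero. The event $V=S$ requires the first $|S|$ choices to equal the gaps of $S$, so $\Pr(V=S)\le1/C(S)$. By \eqref{eq:kraft},
\[
\Pr(C(V)\ge\Lambda)\le\sum_{S:\,C(S)\ge\Lambda}C(S)^{-1}\le\Lambda^{\beta-1}\sum_{S\ne\emptyset}C(S)^{-\beta}\le\tfrac13\Lambda^{\beta-1}.
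\]
By the minimality of $\Lambda$, the family $\{S:C(S)<\Lambda\}$ has approximation error greater than $\eps$. Lemma~\ref{lem:lower} gives $n_\eps(f)\ge\frac32\Lambda^{1-\beta}$.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}
For the upper bound, apply Lemma~\ref{lem:upper} to the sets of size at most $d$, and use $\sum_{k\le d}\binom Tk2^k\le(2eT/d)^d$.

For the lower bound we give a construction that we will reuse. Fix $m$ disjoint intervals of times, called blocks, and fix the rewards outside them. For $y\in Y^m$ with $Y\subset X$, let $f_0(y)$ be the value of $f$ when the rewards equal $y_i$ throughout block $i$.

The state consists of a fixed uniform index $\omega$ and a bit $v$, initially $1$. On entering a block, the action sets $v$; at other steps $v$ is unchanged. The target always sets $v=1$, and the behavior policy does so with probability $1/C$. The reward in block $i$ is $v\,x_i(\omega)$. Between any two times, either $v$ is unchanged under both policies, or it ends at $1$ with probabilities $1$ and $1/C$. So all ratios are at most $C$.

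This is a lookup construction in which each block is visible independently with probability $1/C$. With $d=\deg_\eps(f_0)\ge1$, Lemma~\ref{lem:lower} applied to the sets of size less than $d$ gives
\begin{equation}\label{eq:erasure}
n_\eps(f)\ge\frac{C^d}{2\binom md}.
\end{equation}
Take $Y=X$ and $T$ blocks of length one, and use $\binom Td\le(eT/d)^d$.\qed

\section{Proofs for the Asymptotic Analysis}

We use the following known results, in which $c_1,A_1>0$ are absolute constants and $|y|$ is the Hamming weight.
\begin{itemize}
\item[(F1)] On $\{0,1\}^m$, $\deg_{1/3}(\one\{|y|\ge m/2\})\ge c_1m$ \citep{paturi}.
\item[(F2)] $\deg_\eps(\mathrm{OR}_m)\ge c_1\sqrt{m\log(1/\eps)}$ for $2^{-m}\le\eps\le\frac13$ \citep{bcwz,bun}.
\item[(F3)] If $f$ is $\{0,1\}$-valued and $\eps\le\frac13$, then $\deg_\eps(f)\le A_1\log(1/\eps)\deg_{1/3}(f)$ \citep{bun}.
\item[(F4)] The decision tree depth $D(f)$ of $f:\{0,1\}^T\to\{0,1\}$ satisfies $\deg_{1/3}(f)\le D(f)\le A_1\deg_{1/3}(f)^4$ \citep{abkrt}.
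\item[(F5)] The approximate degree of a regular language on words of length $T$ is $O(1)$, $\tilde\Theta(\sqrt T)$ or $\Theta(T)$, with the lower bounds holding for infinitely many $T$. It is $\tilde O(\sqrt T)$ for star-free languages \citep{ags}, which include those defined in linear temporal logic on finite traces \citep{ltl}.
\item[(F6)] A $1$-Lipschitz function on $[0,1]$ is within $A_1/d$ of a polynomial of degree $d$ (Jackson's theorem). A polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^d\le6^d$ on the complex unit circle (Bernstein's growth inequality), so its coefficients are at most $6^d$ in modulus. See \citet{devore}.
\end{itemize}
We also need the Chebyshev polynomial $\mathsf T_k$. For $\gamma\in(0,1)$, put $\xi(y)=(1+\gamma-2y)/(1-\gamma)$ and $Q_{k,\gamma}(y)=1-\mathsf T_k(\xi(y))/\mathsf T_k(\xi(0))$. Since $\xi(0)=\cosh(2\operatorname{artanh}\sqrt\gamma)$,
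\begin{equation}\label{eq:cheb}
Q_{k,\gamma}(0)=0,\qquad|Q_{k,\gamma}-1|\le2e^{-2k\sqrt\gamma}\ \text{ on }[\gamma,1],\qquad|Q_{k,\gamma}|\le2\ \text{ on }[0,1].
\end{equation}

\subsection{Proof of Corollary~\ref{cor:utility}}
The SIS estimator $T^{-1}\sum_tr_t\kappa_{0,t}$ of $\E_\pi[\bar G]$ has variance at most $W$. An affine $u$ has slope at most $1$ in modulus, which proves the first claim.

A continuous function whose second differences vanish for all small steps is affine. So in the other case there are $h\in(0,\eta/3)$ and $y\in[0,1-2h]$ with
\[
\Delta:=|u(y+2h)-2u(y+h)+u(y)|>0 .
\]
Let $b=\lfloor hT\rfloor$. For $i,j\in\{0,1\}$, let $x^{ij}$ have its first $b$ entries equal to $i$, its last $b$ entries equal to $j$, and a fixed binary middle part with $\lfloor yT\rfloor$ ones. No interval of at most $T-2b$ times meets both ends. Thus $\sum_{i,j}(-1)^{i+j}g(x^{ij})=0$ for every sum $g$ of functions of such intervals. For $f$, the modulus of this alternating sum tends to $\Delta$. If $\eps<\Delta/4$, then $\ell_\eps(f)>T-2b$ for large $T$, and Theorem~\ref{thm:window} gives $n_\eps(f)\ge U^{(1-2h)T}/(2T)\ge U^{(1-\eta)T}$ for large $T$.\qed

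\subsection{Proof of Corollary~\ref{cor:events}}
The gaps of a set of size $k$ sum to at most $T$. By the inequality of arithmetic and geometric means, $K^k\le C(S)\le K^k(eT/k)^{ak}$. The right side increases with $k\le T$. Therefore
\[
\Lambda_\eps(f)\ge K^d,\qquad\Lambda_{\eps/2}(f)\le K^{d'}(eT/d')^{ad'},\quad d'=\deg_{\eps/2}(f).
\]
By (F3), $d\le d'\le A_1\log(2/\eps)\,d$. Theorem~\ref{thm:main}, with error and slack both $\eps/2$ in the upper bound, gives the displayed claim. Items 1 and 2 follow from (F4) and (F5).\qed

\subsection{Proof of Theorem~\ref{thm:fail}}
On binary strings $\ffail=\mathrm{OR}_T$, so the lower bound follows from Corollary~\ref{cor:events} and (F2).

For the upper bound, take $T\ge2$ and pad the string with zeros to length $16^h<16T$. Call the consecutive intervals of length $16^j$ the blocks of level $j$. For each such block $I$ we build a polynomial $g_I$ in the bits $\one\{x_t\ne0\}$, $t\in I$. It vanishes if all these bits are zero, and lies in $[\gamma_j,1]$ otherwise.

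At level $0$, take the bit itself and $\gamma_0=1$. At level $j\ge1$, let $y$ be the average of the polynomials of the $16$ sub-blocks, and let $\gamma=\gamma_{j-1}/16$. Then $y=0$ if all bits are zero, and $y\in[\gamma,1]$ otherwise. Set
\[
g_I=\frac{4y(1+\gamma-y)}{(1+\gamma)^2},\qquad\gamma_j=\frac{4\gamma}{(1+\gamma)^2}=\frac{\gamma_{j-1}}{4(1+\gamma_{j-1}/16)^2}.
\]
This quadratic maps $[\gamma,1]$ into $[\gamma_j,1]$, as required. We have $\gamma_j\le4^{-j}$, and hence
\[
\gamma_h\ge4^{-h}\prod_{j\ge0}(1+4^{-j}/16)^{-2}\ge e^{-1/6}\,4^{-h}.
\]
By \eqref{eq:cheb}, $g=Q_{k,\gamma_h}(g_{[16^h]})$ is within $\eps/2$ of $\ffail$ for some $k=O(2^h\log(1/\eps))$.

Let $S\subset[T]$ be the support of a monomial of $g$. As a polynomial in the level-$j$ polynomials, $g$ has degree at most $k2^{h-j}$. So $S$ meets at most $k2^{h-j}$ blocks of level $j$; in particular $|S|\le k2^h$. A point of $S$ whose gap exceeds $16^j$ is the first point of $S$ in its block of level $j$. Therefore
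\[
\sum_i\log_{16}(t_i-t_{i-1})\le\sum_{j=0}^{h}\#\{i:t_i-t_{i-1}>16^j\}\le2k2^h .
\]
It follows that $\log C(S)\le k2^h(\log K+2a\log16)=O(\sqrt T)$. Thus $\log\Lambda_{\eps/2}(\ffail)=O(\sqrt T)$, and Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Theorem~\ref{thm:law}}
\label{app:law}
\emph{Upper bound.} By Lemma~\ref{lem:weights}, $\hat M_k$ has mean $M_k=\E_\pi[\bar G^k]\le1$. It lies in $[0,C^k]$, so its variance is at most $C^k$. Let $\bar M_k$ be its average over the trajectories, and put $d=\lfloor\log n/(2\log(144C))\rfloor$. If $d=0$, the claim follows from $W_1\le1$. Otherwise let $\hat\nu$ minimize $\sum_{k\le d}|\int y^k\mathrm d\hat\nu-\bar M_k|$ over laws on $[0,1]$. Comparing with $\nu^\pi$ gives
\[
\E\sum_{k=1}^d\Big|\int y^k\,\mathrm d\hat\nu-M_k\Big|\le2\,\E\sum_{k=1}^d|\bar M_k-M_k|\le\frac{2dC^{d/2}}{\sqrt n}.
\]
By (F6), every $1$-Lipschitz $u$ with $u(0)=0$ is within $A_1/d$ of a polynomial of degree $d$ whose coefficients are at most $(1+A_1)6^d$ in modulus. Kantorovich duality then gives
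\[
\E[W_1(\hat\nu,\nu^\pi)]\le\frac{2A_1}d+\frac{2(1+A_1)\,d\,6^dC^{d/2}}{\sqrt n}\le\frac{2A_1}d+2(1+A_1)\,n^{-1/4}.
\]
The last step uses $d6^d\le12^d$ and the choice of $d$. The right side is $O(\log C/\log n)$.

\emph{Lower bound.} Let $m=2\lfloor1/(36\eps)\rfloor$ and $b=\lfloor T/m\rfloor\ge T/(2m)$. Use $m$ blocks of length $b$ and $Y=\{0,1\}$ in the construction leading to \eqref{eq:erasure}. Set half of the remaining rewards, rounded down, to $1$ and the others to $0$. Then
\[
\Big|f_0(y)-\frac bT\Big(\frac m2-|y|\Big)_+\Big|\le\frac1{2T}\le\frac\eps2 .
\]
If $\|g-f_0\|_\infty\le\eps$, the function $\frac Tb\,(g(y',0)-g(y',1))$ is within $6m\eps\le\frac13$ of $\one\{|y'|<m/2\}$ on $\{0,1\}^{m-1}$. By (F1), $\deg_\eps(f_0)\ge c_1(m-1)$. Now \eqref{eq:erasure} gives $n_\eps(\fshort)\ge2^{-m-1}C^{c_1(m-1)}$. This is at least $C^{c/\eps}$ when $C\ge C_0$ and $\eps\le\eps_0$.\qed

\subsection{Proof of Theorem~\ref{thm:tree}}
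\emph{Upper bound.} Take $T\ge2$ and replace each reward by $\one\{r_t\ne0\}$, so that $\bar G\in\{0\}\cup[1/T,1]$. By \eqref{eq:cheb}, $Q_{d,1/T}(\bar G)$ is within $\eps/2$ of $\ffail$ for some $d=O(\sqrt T\log(1/\eps))$. Replace each power $\bar G^k$ in it by $\hat M_k$. By (F6), the resulting estimator has standard deviation at most $2d\,6^dC^{d/2}=\exp(O(\sqrt T))$.

\emph{The environment.} Let $h=\lfloor\frac14\log_2T\rfloor$. Divide the times into blocks of length $2^h$, the last possibly cut short. Identify each block with the leaves, in order, of a binary tree of height $h$. The state at a leaf consists of a fixed uniform index $\omega\in[N]$ and one bit for each of its $h$ ancestors.

At the first leaf of a block, all bits are drawn independently and uniformly. For a step between adjacent leaves with lowest common ancestor $v$:
\begin{itemize}
\item the bits of the nodes above $v$ are kept;
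\item the action, which lies in $\{0,1\}$, is added modulo $2$ to the bit of $v$;
\item the bits of the new ancestors below $v$ are drawn afresh.
\end{itemize}
The target always chooses $0$ and the behavior policy is uniform, so $\rho_t\le2$.

\emph{Coverage.} Under both policies the state at each time is uniform, so $d^\pi_t=d^\mu_t$. Let $t<u$ be leaves of one block with lowest common ancestor $v$, and condition on $s_t$. At time $u$, the bits above $v$ are unchanged under both policies. The bit of $v$ is unchanged under $\pi$ and uniform under $\mu$. The bits below $v$ were drawn after time $t$, independently of all actions. Under both policies they are therefore uniform and independent of the other bits. Hence $\kappa_{t,u}\le2$. If $t$ and $u$ are in different blocks, then $\kappa_{t,u}=1$.

\emph{Visibility.} Call a leaf \emph{active} if, at that time, the bit of every ancestor points toward it, with $0$ meaning left. Under $\pi$ no bit changes after it is drawn, so each full block has exactly one active leaf. Under $\mu$, the values of a node's bit during its left and right halves are independent and uniform, and different nodes are independent. The probability $q_h$ that a tree of height $h$ has an active leaf thus satisfies $q_0=1$ and
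\[
q_{h+1}=1-(1-q_h/2)^2=q_h-q_h^2/4 .
\]
This gives $1/q_{h+1}\ge1/q_h+\frac14$, so $q_h\le4/h$.

\emph{The bound.} Put $\lambda=\log(1/\eps)$ and $m=\lfloor(c_1h/(8e))^2\lambda\rfloor$. For large $T$ and $\log3\le\lambda\le\sqrt T$, we have $m2^h\le T$ and $\eps\ge2^{-m}$. Given a table $x:[N]\to\{0,1\}^m$, let the reward be $x_i(\omega)$ at active leaves of block $i\le m$, and $0$ elsewhere. This is a lookup construction with $f_0=\mathrm{OR}_m$, in which each coordinate is visible independently with probability $q_h$. By (F2), $d=\deg_\eps(\mathrm{OR}_m)\ge c_1\sqrt{m\lambda}$. Hence
\[
\Pr(|V|\ge d)\le\Big(\frac{e\,m\,q_h}{d}\Big)^d\le\Big(\frac{4e\sqrt m}{c_1h\sqrt\lambda}\Big)^d\le2^{-d}.
\]
Lemma~\ref{lem:lower} gives $n_\eps(\ffail)\ge2^{d-1}$, and $d=\Omega(h\lambda)=\Omega(\log T\,\log(1/\eps))$.\qed

\subsection{The Remaining Entries of Table~\ref{tab}}
The weight $w_{[T]}$ gives $n_\eps\le e^{O(T)}$ for every objective in every column. In the last two columns, the mean and second moment are estimated by $\hat M_1$ and $\hat M_2$, whose variances are at most $C_T$ and $C_T^2$.

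In the first column, Corollary~\ref{cor:utility} covers the first three rows. For $\ffail$ and $\ftail$, a suitable binary choice of $x_2,\dots,x_{T-1}$ makes the alternating sum over $(x_1,x_T)\in\{0,1\}^2$ equal to $\pm1$. So $\ell_\eps=T$ for $\eps<\frac14$, and Theorem~\ref{thm:window} applies. In the other columns, the lower bounds for $\ftail$ follow from (F1) with Corollary~\ref{cor:events} and Theorem~\ref{thm:bounded}.

It remains to treat $\fshort$ under a polynomial profile. By (F6), $\deg_{\eps/2}(\fshort)=O(1/\eps)$, so $\Lambda_{\eps/2}\le(KT^a)^{O(1/\eps)}$. Conversely, restrict an $\eps$-approximation to the strings that are constant on the blocks of Appendix~\ref{app:law}. One of its sets $S$ must meet at least $d\ge c_1(m-1)$ blocks. Choose a point of $S$ in the first, third, fifth and so on of these blocks. Consecutive chosen points are more than $b$ apart, so $C(S)\ge b^{a(d/2-1)}$. For $T\ge\eps^{-2}$ we have $b\ge\sqrt T$, so $\Lambda_\eps\ge T^{\Omega(1/\eps)}$ for small $\eps$. Theorem~\ref{thm:main} gives both bounds.

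\end{document}
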